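# Multilevel Sketch: Compressed Tensor Contraction in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A count sketch with $m$ cells estimates each entry of a tensor to within about $1/\sqrt m$ times its Frobenius norm. For a tensor in Tucker form, the usual way of computing this sketch costs $m$ operations for every nonzero entry of the core. We show that the same accuracy is available at a cost that is additive in the size of the core and in $m$. Our method, the multilevel sketch (MLS), only samples the core. It finds and estimates all large entries of the contracted tensor in time $m^{1+o(1)}$ times the length of one mode, whenever the order is $m^{o(1)}$.

The theorem holds for every butterfly network whose gates have norm at most one. It is therefore a sparse Fourier transform, with additive error, that uses the wiring of the FFT and no group structure. It yields almost linear time sparse approximation of bounded functions in every orthonormal product basis. The exponent of $m$ is optimal, and the problem becomes exponentially hard for a product of two butterflies. We also reduce the main term in the cost of Kronecker regression with $R=r^N$ unknowns from $R^{1.626}$ to $R^{1+1/N}$.

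## 1. Introduction

Large tensors are often stored as a core together with one matrix for each mode. The same operation, multiplying along every mode, turns function values into Fourier or polynomial coefficients. The result is usually too large to write down, and one wants only its large entries.

Count sketch (CS) is the standard tool for this purpose (Charikar et al., 2002). Pagh (2012) showed how to sketch an outer product by convolution, so a Tucker-form tensor can be sketched one core entry at a time. The cost is the product of the core size and the sketch size. Fourier transforms do better, because subsampling a group hashes the frequencies (Goldreich & Levin, 1989; Hassanieh et al., 2012). General factor matrices offer no such identity.

Shi & Anandkumar (2019) set out to turn this product of costs into a sum. For an $n\times n\times n$ tensor of Tucker rank $r$, they state a cost of $O(nr+r^3+m\log m)$ for their multi-dimensional tensor sketch (MTS). As we explain in Section 2.2, MTS does not have the accuracy of a count sketch of the same size. Their analysis therefore leaves the question open.

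**Main contributions:** We reach count sketch accuracy at additive cost, up to a factor $r\,m^{o(1)}$ in the term involving $m$. The core may be dense, sparse with an arbitrary pattern, or given implicitly and exponentially large. Theorem 2.1, the main result, also lets each factor matrix depend on the other indices, as the twiddle factors of the FFT do. To our knowledge, no almost linear algorithm was known in this setting even for Kronecker powers of a general $2\times2$ rotation. Table 1 summarizes the consequences.

Table 1: Running times. We omit preprocessing of the factors, logarithms and powers of the order $N$. In the second row the mode length is constant.

| Task | Earlier method | This paper |
|---|---|---|
| Tucker form with a general core $\mathcal G$ | $\mathrm{nnz}(\mathcal G)\cdot m$, by convolution | $\mathrm{nnz}(\mathcal G)+r\,m^{1+o(1)}$ |
| All coefficients of a bounded function in a product basis, to error $m^{-1/2}$ | $m^3$, by prefix search | $m^{1+o(1)}$ |
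| Kronecker regression, $R=r^N$ | $R^{1.626}/\varepsilon$ (Fahrbach et al., 2022) | $R^{1+1/N}/\varepsilon$ |

**Applications:** Product bases include the Legendre and Hermite expansions of uncertainty quantification and the biased Fourier bases of learning theory. Butterflies include Fourier transforms in any dimension and orthogonal butterfly layers in neural networks (Dao et al., 2019).

## 2. Multilevel Sketch

We fix notation, recall what hashing achieves, and then state the algorithm and its guarantee. The proofs are in Appendix B.

### 2.1. Tensors and Butterflies

For a multi-index $x=(x_1,\dots,x_N)$, we write $x_{\le k}$, $x_{<k}$ and $x_{>k}$ for its prefixes and suffixes. The norm $\|U\|$ of a matrix is its spectral norm. Given a core $\mathcal G$ indexed by $[r]^N$ and matrices $U_k\in\mathbb C^{n\times r}$, the **Tucker-form tensor** $\mathcal G(U_1,\dots,U_N)$ has entries $\sum_x\mathcal G_x\prod_k(U_k)_{i_kx_k}$.

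A **butterfly** has a gate $U_k[i_{<k},x_{>k}]\in\mathbb C^{n\times r}$ of norm at most one for each $k\in[N]$, each $i_{<k}\in[n]^{k-1}$ and each $x_{>k}\in[r]^{N-k}$. It maps $\mathcal G$ to

$$\mathcal T_i=\sum_{x\in[r]^N}\mathcal G_x\prod_{k=1}^N U_k[i_{<k},x_{>k}]_{i_kx_k},\qquad i\in[n]^N.\tag{1}$$

The Tucker form is the case in which the gates depend only on $k$.

An **envelope** for $\mathcal G$ is a number $B>0$ and a probability distribution $p$ on $[r]^N$ such that

$$|\mathcal G_x|^2\le B^2p(x)\quad\text{for all }x.$$

We count one operation for an arithmetic step, for reading one entry of $\mathcal G$ or of a gate, and for drawing $x_k$ from $p(\cdot\mid x_{>k})$ together with its conditional probability. A stored core has the envelope $p(x)\propto|\mathcal G_x|^2$ with $B=\|\mathcal G\|_F$. For a core with bounded entries, $p$ can be uniform.

### 2.2. Count Sketch

CS hashes the entries of $\mathcal T$ into $m$ cells with random signs. It estimates each entry with variance at most $\|\mathcal T\|_F^2/m$.

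MTS hashes mode $k$ separately into $m_k$ cells. Theorem 2.1 of Shi & Anandkumar (2019) asserts a variance bound of $\|\mathcal T\|_F^2/\prod_km_k$. This overlooks pairs of indices that agree in some mode. If a matrix has a single nonzero entry, equal to one, at position $(1,2)$, then the estimate at $(1,1)$ has variance $1/m_2$. We aim for the accuracy that they intended and do not rely on their analysis.

### 2.3. Proposed: Multilevel Sketch (MLS)

MLS works with slices of the core. Fix a suffix $y=x_{>k}$ of marginal probability $p(y)>0$, and apply the first $k$ layers of gates to the corresponding slice. After normalization this gives the vector

$$t_y(\alpha)=\frac1{B\sqrt{p(y)}}\sum_{x_{\le k}}\mathcal G_x\prod_{u=1}^kU_u[\alpha_{<u},x_{>u}]_{\alpha_ux_u},\qquad\alpha\in[n]^k.$$

For the empty suffix, $t_y=\mathcal T/B$. For a full index $y$, the single number $t_y(\emptyset)$ is obtained from one query.

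For $0\le l\le k$, an **extension to level $l$** is a random $z=(x_{l+1},\dots,x_k)$ drawn from $p(\cdot\mid y)$. We write $zy$ for the longer suffix and set

$$w_\alpha(z)=p(z\mid y)^{-1/2}\prod_{u=l+1}^kU_u[\alpha_{<u},x_{>u}]_{\alpha_ux_u}.$$

The analysis uses only three facts, proved in Lemma B.1:

$$\|t_y\|_2\le1,\qquad t_y(\alpha)=\mathbf E_z\big[w_\alpha(z)\,t_{zy}(\alpha_{\le l})\big],\qquad\mathbf E_z|w_\alpha(z)|^2\le1.\tag{2}$$

Using (2) with $l=0$ gives variance $1/m$ on $m$ prescribed entries at a cost of about $m^2$. To save time, entries with a common prefix can share one estimate of $t_{zy}(\alpha_{\le l})$. The difficulty is that accurate estimates are affordable for only a few $z$, while rare values of $z$ may carry much of the expectation.

The first fact in (2) resolves this. A slice has few large entries, so a recursive search finds them cheaply and can be repeated for many $z$. What remains is expensive to estimate, but it is small and needs few repetitions. The estimator thus calls a search procedure, and the search procedure in turn calls the estimator.

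The inputs are an accuracy $m$, a recursion depth $h$ and a failure probability $\delta$. Let $M\ge2$ be the least power of two with $M\ge m$, and let $c\ge2$ be the least power of two with $c^h\ge M$. Put

$$b=256c,\qquad\delta_0=\min\{\delta,1/(9M)\},\qquad L=\lceil\log_2(512NnM/\delta_0)\rceil.$$

These values are global. Inside the procedures, $m$ denotes the local accuracy parameter, always a power of two, and $k$ is the number of modes that $y$ leaves free. Every call uses fresh randomness.

---

**Algorithm 1** ESTIMATE$(y,\Lambda,m)$, for $\Lambda\subseteq[n]^k$

1. If $m>b$, do the following for $l=k-1,\dots,1$. Group the unassigned $\alpha\in\Lambda$ by their prefix $\alpha_{\le l}$. Assign level $l$ to every group with more than $b$ members, and let $\Lambda_l$ be the set of prefixes of these groups.
2. Assign level $0$ to all remaining $\alpha$. For these, let $X_\alpha$ be the average of $w_\alpha(z)t_{zy}(\emptyset)$ over $m$ independent extensions to level $0$. Set the other $X_\alpha$ to zero.
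3. For each level $l\ge1$ in use and each $j=1,2,4,\dots,m/b$, repeat the following $6Lm/j$ times.
   - Draw an extension $z$ to level $l$ and compute $V_j$ and $V_{2j}$. Here $V_1=0$, $V_{2m/b}=\text{ESTIMATE}(zy,\Lambda_l,m/b)$, and $V_q=\text{FIND}(zy,q)$ for $2\le q\le m/b$.
   - For each $\alpha$ of level $l$, add $\frac{j}{6Lm}\,w_\alpha(z)\,(V_{2j}-V_j)(\alpha_{\le l})$ to $X_\alpha$. Visit only the groups on which the difference is nonzero.
4. Return $X$.

---

**Algorithm 2** SELECT$(y,\Lambda,j)$

1. Run ESTIMATE$(y,\Lambda,128j)$ independently $32L+1$ times. Take entrywise medians of the real and imaginary parts.
2. Set to zero all entries of modulus at most $\frac34j^{-1/2}$.
3. If more than $4j$ entries remain, or one has modulus above $2$, return $0$. Otherwise return the vector.

---

**Algorithm 3** FIND$(y,m)$

1. Set $\mathcal L_0=\{\emptyset\}$, and let $\mathcal L_1,\dots,\mathcal L_k$ be empty.
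2. For $l=1,\dots,k$ and $j=2,4,\dots,2m$, repeat the following $8L^2m/j$ times.
   - Draw an extension $z$ to level $l$.
   - If $j\le m/b$, let $v=\text{FIND}(zy,j)$. Otherwise let $v=\text{SELECT}(zy,\mathcal L_{l-1}\times[n],j)$.
   - Add the support of $v$ to $\mathcal L_l$.
3. Return SELECT$(y,\mathcal L_k,m)$.

---

The output of MLS is $\hat{\mathcal T}=B\cdot\text{FIND}(\emptyset,M)$, stored as a list of nonzero entries.

**Theorem 2.1 (MLS recovery analysis).** Let $\mathcal T$ be the image under a butterfly of a core with envelope $(B,p)$. Let $m,h\ge1$ be integers, let $0<\delta\le1/2$, and put $K=N\log_2(2Nnm/\delta)$. MLS runs in time

$$n\,m^{1+2/h}K^{O(h)}$$

and returns at most $8m$ nonzero entries. With probability at least $1-\delta$,

$$|\hat{\mathcal T}_i-\mathcal T_i|\le\min\{|\mathcal T_i|,\;B/\sqrt m\}\quad\text{for all }i\in[n]^N.\tag{3}$$

The running time does not depend on $r$ or on the size of the core. Choosing $h$ near $\sqrt{\log m/\log K}$ gives

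$$n\,m\cdot K^{O(1)}\,2^{O(\sqrt{\log m\log K})},$$

which is $n\,m^{1+o(1)}$ whenever $K=m^{o(1)}$.

The bound (3) also controls the Frobenius error. If $\mathcal T_{[s]}$ keeps the $s$ largest entries of $\mathcal T$, then summing squares gives, for every $s$,

$$\|\hat{\mathcal T}-\mathcal T\|_F^2\le\|\mathcal T-\mathcal T_{[s]}\|_F^2+sB^2/m.\tag{4}$$

### 2.4. Example: Fourier Transforms in Any Dimension

On $\mathbb Z_{2^\kappa}$, write $i=\sum_ki_k2^{k-1}$ and $x=\sum_kx_k2^{\kappa-k}$ with binary digits. With $\mathrm e(\theta)=\exp(-2\pi\sqrt{-1}\,\theta)$,

$$2^{-\kappa/2}\,\mathrm e(ix/2^\kappa)=\prod_{k=1}^\kappa\frac{(-1)^{i_kx_k}}{\sqrt2}\;\mathrm e\Big(x_k\sum_{l<k}i_l2^{l-1-k}\Big).$$

The $k$th factor is an entry of a unitary gate that depends on $i_{<k}$. Concatenating $d$ such transforms gives a butterfly with $n=r=2$ and $N=d\kappa$.

Let $f:\mathbb Z_{2^\kappa}^d\to\mathbb C$ satisfy $|f|\le B$. Take $\mathcal G=2^{-N/2}f$ and uniform $p$. Theorem 2.1 then gives all Fourier coefficients of $f$ to within $B/\sqrt m$, with constant success probability, in time $m^{1+2/h}(d\kappa\log 2m)^{O(h)}$. There is no factor exponential in $d$. The bound still holds if the twiddle factors are replaced by arbitrary phases.

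## 3. Sketched Tensor Representations

We now apply MLS to stored cores and to functions of many variables. We then turn to the problem of fitting a core to data.

### 3.1. Tucker-form Tensor Sketching: CS vs. MLS

In a Tucker-form tensor, $n$ is usually much larger than $r$. Hashing the rows of each factor into blocks replaces the factor $n$ in Theorem 2.1 by $r$.

**Theorem 3.1 (MLS recovery analysis for Tucker tensors).** Let $\mathcal T=\mathcal G(U_1,\dots,U_N)$, where $\|U_k\|\le1$ and $\mathcal G$ is given by its nonzero entries. Let $m\ge2$ and $1\le h\le\log_2m$ be integers, let $0<\delta\le1/2$, and put $K=N\log_2(2Nnrm/\delta)$. There is an algorithm running in time

$$O\big(K(\mathrm{nnz}(\mathcal G)+nr)\big)+r\,m^{1+3/h}K^{O(h)}$$

that, with probability at least $1-\delta$, returns at most $16m$ nonzero entries and satisfies (3) with $B=\|\mathcal G\|_F$.

When the factors have orthonormal columns, $B=\|\mathcal T\|_F$, which is count sketch accuracy. General factors can be rescaled, giving $B=\|\mathcal G\|_F\prod_k\|U_k\|$.

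**Remarks: third-order and CP-form tensors.** For a dense core of order three and $m=r^3$, with $n$ polynomial in $r$, the cost is $\tilde O(nr)+r^{4+o(1)}$. Sketching the core term by term costs $\tilde O(nr+r^6)$. For a CP-form tensor the core has only $r$ nonzero entries, and MLS gives no improvement over convolution.

### 3.2. Sketching in a Product Basis

Let $\mu=\mu_1\times\dots\times\mu_N$ be a product probability measure. Let $\phi_{k,1},\dots,\phi_{k,n}$ be orthonormal in $L^2(\mu_k)$, and put $\phi_i(x)=\prod_k\phi_{k,i_k}(x_k)$. Write $\sigma_s(f)$ for the $L^2(\mu)$ distance from $f$ to the nearest combination of $s$ functions $\phi_i$. Sampling from $\mu_k$ and evaluating $f$ or $\phi_{k,j}$ each count as one operation.

**Theorem 3.2 (MLS recovery analysis for product bases).** Suppose $|f|\le B$. Let $m=\lceil s/\varepsilon\rceil$, with $h$, $\delta$ and $K$ as in Theorem 2.1. In time $n\,m^{1+2/h}K^{O(h)}$ one can compute a combination $\tilde f$ of at most $8m$ functions $\phi_i$ such that, with probability at least $1-\delta$,

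$$\|f-\tilde f\|_{L^2(\mu)}^2\le\sigma_s(f)^2+\varepsilon B^2.$$

The positions of the large coefficients are unknown and arbitrary. The basis functions need not be bounded.

### 3.3. Fitting a Dense Core

Kronecker regression is the core update in alternating least squares for Tucker decomposition. Here the data have no envelope, but the set of unknowns is a full box. Sharing work along common prefixes then gives relative error, by a simpler argument that does not use Theorem 2.1.

**Theorem 3.3 (Kronecker regression).** Let $A_k\in\mathbb R^{n_k\times r_k}$ have full column rank, and let $\mathcal X$ be any real $n_1\times\dots\times n_N$ tensor. Let $0<\varepsilon<1$, $R=\prod_kr_k$ and $J=\lceil320N/\varepsilon+24N^2\ln(40NR)\rceil$. Algorithm 4 reads at most $(J+1)R$ entries of $\mathcal X$ and runs in time

$$O\Big(\sum_kn_kr_k^2+JR\Big(\sum_kr_k\Big)\log\frac{2n_1\cdots n_N}{\varepsilon}\Big).$$

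With probability at least $9/10$, its output minimizes $\|\mathcal G(A_1,\dots,A_N)-\mathcal X\|_F^2$ to within a factor $1+\varepsilon$.

## 4. Limits of the Method

**Proposition 4.1.** Consider algorithms that achieve (3) with probability at least $9/10$, for $n=r=2$.

1. For the Walsh–Hadamard transform with a uniform envelope and $2^N\ge100m$, they need $\Omega(m)$ queries.
2. Given only entry queries and $B=\|\mathcal G\|_F$, they need $\Omega(2^N)$ queries, already for $m=4$.
3. For a product of two unitary butterflies with a uniform envelope, they need $\Omega(2^{N/2}/N)$ queries, already for constant $m$.

Three limitations remain. First, we do not remove the factor $r$ in Theorem 3.1. The same factor appears in Pagh's algorithm for matrices. Second, the error in (3) is measured against $B$ rather than against the tail of $\mathcal T$. Third, MLS samples adaptively and is not a linear sketch.

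## 5. Related Work

Convolution of count sketches is due to Pagh (2012) and Pham & Pagh (2013). Ahle et al. (2020) made the dependence on the order polynomial, and Heddes et al. (2026) sketch general tensor network contractions. Kronecker regression was studied by Diao et al. (2019). Fahrbach et al. (2022) gave the first subquadratic algorithm, using fast rectangular matrix multiplication. Their preprocessing is faster than ours on sparse factors, and our improvement concerns the term that depends on $R$.

Searching over prefixes comes from Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). It has been extended to product distributions (see Jackson, 1997) and to finite abelian groups (Akavia et al., 2003). The closest setting to ours is that of Schwarz & Van den Nest (2013). They find the large entries of a samplable quantum state after a product unitary or a Fourier transform, in polynomial time. The direct form of prefix search estimates about $m$ weights to accuracy $1/m$, at a cost of about $m^3$.

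Choi, Iwen & Krahmer (2021) and Choi, Iwen & Volkmer (2021) treat bounded orthonormal product bases, in time at least cubic in the sparsity. For the Fourier transform in high dimension, Kapralov et al. (2019) recover exactly sparse signals in time cubic in the sparsity, and Bringmann et al. (2023) in almost quadratic time. These works recover exactly sparse inputs to high accuracy, so their guarantees and ours are incomparable.

We borrow three further ideas. The telescoping sum in Algorithm 1 is multilevel Monte Carlo (Heinrich, 1998; Giles, 2008). Nesting such sums recursively is also the mechanism of multilevel Picard iteration (Hutzenthaler et al., 2020). The allocation of trials in Algorithm 3 follows the work investment strategy of Levin (1987). The new step is the mutual recursion, in which sparse recovery on slices supplies the control variates for estimation.

## 6. Conclusion

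The large entries of a Tucker-form tensor, or of any contractive butterfly transform, can be computed to count sketch accuracy at a cost almost linear in the sketch size. It remains open whether the overhead $m^{o(1)}$ can be made polylogarithmic, and whether an error bound in terms of the tail is possible in the same time.

## A. The regression algorithm

We use a result of Gu & Eisenstat (1996). If $U\in\mathbb R^{n\times r}$ has orthonormal columns, then $O(nr^2)$ operations suffice to select $r$ rows whose square submatrix has least singular value at least $(1+nr(n-r))^{-1/2}\ge n^{-2}$.

---

**Algorithm 4** Kronecker regression

1. Compute QR factorizations $A_k=U_kC_k$. Write $U=U_1\otimes\dots\otimes U_N$ and $\xi=\mathrm{vec}(\mathcal X)$. Let $\ell_k(i)$ be the squared norm of row $i$ of $U_k$.
2. Build $J$ trees of depth $N$. Each node at depth $k-1$ has $r_k$ children. Label each child independently by $i\in[n_k]$ with probability $\ell_k(i)/r_k$.
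3. For a node $v$, let $i_v$ be the sequence of labels on its path, and let $\ell_v$ be the product of the corresponding values $\ell_k(\cdot)$. Let $S$ have one row for each leaf $v$, which selects entry $i_v$ with weight $(J\ell_v)^{-1/2}$.
4. Select row sets $I_k$ of $U_k$ as above. Initialize $g$ so that $Ug=\xi$ on $I_1\times\dots\times I_N$.
5. Repeat $g\leftarrow g-\frac12(SU)^T(SUg-S\xi)$ for $\Theta(\log(2n_1\cdots n_N/\varepsilon))$ steps.
6. Return the core $(C_1^{-1}\otimes\dots\otimes C_N^{-1})g$.

---

## B. Proofs

### B.1. The slice identities

**Lemma B.1.** The three statements in (2) hold.

**Proof.** With $y$ fixed, each of the first $k$ layers acts by a block diagonal matrix whose blocks are gates. Each layer therefore has norm at most one. The slice $\mathcal G_{(\cdot,y)}$ has squared norm at most $B^2p(y)$, so $\|t_y\|_2\le1$.

Let $\chi_\alpha(z)$ be the product of gate entries in the definition of $w_\alpha(z)$. It does not depend on $x_{\le l}$. Summing over $x_{\le l}$ first gives

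$$t_y(\alpha)=\sum_z\chi_\alpha(z)\sqrt{p(z\mid y)}\;t_{zy}(\alpha_{\le l}).$$

Terms with $p(z\mid y)=0$ can be omitted, because their slices of $\mathcal G$ vanish. This is the second statement.

Finally, $\mathbf E|w_\alpha|^2\le\sum_z|\chi_\alpha(z)|^2$. Sum over $x_{l+1}$, then over $x_{l+2}$, and so on. At each step only one remaining factor depends on the summation variable, and it contributes the squared norm of a row of a gate. The total is at most one. $\square$

### B.2. Analysis of the MLS approximation error

Say that ESTIMATE has *rank at most $d$* if its parameter is at most $256c^d$. Say that FIND has rank at most $d$ if its parameter is at most $c^d$. Since $b=256c$, the calls are ordered as follows.

- ESTIMATE of rank at most $d$ calls only procedures of rank at most $d-1$. For $d=1$ it makes no calls.
- FIND of rank at most $d$ calls ESTIMATE of rank at most $d$, through SELECT, and FIND of rank at most $d-1$. For $d=1$ it does not call FIND.

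The first call has rank at most $h$. All parameters of FIND are at most $M$, and all parameters of ESTIMATE are at most $256M$. Hence every loop over $j$ has at most $L$ values.

SELECT and FIND with parameter $j$ always return at most $4j$ nonzero entries, each of modulus at most $2$. Inside FIND$(y,m)$ we therefore always have

$$|\mathcal L_l|\le L\cdot\frac{8L^2m}{j}\cdot4j=32L^3m.\tag{5}$$

**Lemma B.2.** The following hold for each call, conditionally on its arguments.

(a) ESTIMATE$(y,\Lambda,m)$ satisfies $\mathbf EX_\alpha=t_y(\alpha)$ and $\mathbf E|X_\alpha-t_y(\alpha)|^2\le1/m$ for each $\alpha\in\Lambda$.

(b) With probability at least $1-\delta_0/2$, the output $v$ of SELECT$(y,\Lambda,j)$ satisfies $|v(\alpha)-t_y(\alpha)|\le\min\{|t_y(\alpha)|,j^{-1/2}\}$ for all $\alpha\in\Lambda$. On the same event, $|t_y|>\frac12j^{-1/2}$ on the support of $v$.

(c) With probability at least $1-\delta_0$, FIND$(y,m)$ satisfies the conclusions of (b) with $j=m$ and $\Lambda=[n]^k$.

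**Proof.** We induct on the rank, proving the statements in the order given.

*Part (a).* For $\alpha$ of level $0$, the claim follows from (2), since $|t_{zy}(\emptyset)|\le1$.

Let $\alpha$ have level $l\ge1$, and put $\beta=\alpha_{\le l}$. For every $z$ and every $j=1,2,4,\dots,2m/b$, we claim that

$$\mathbf E\big[\,|V_j(\beta)-t_{zy}(\beta)|^2\;\big|\;z\,\big]\le2/j.\tag{6}$$

For $j=1$ this holds because $\|t_{zy}\|_2\le1$. For $j=2m/b$ it is (a) at lower rank. For the other values, (c) at lower rank bounds the error by $j^{-1/2}$ with probability at least $1-\delta_0$, and the error never exceeds $3$. The left side of (6) is then at most $1/j+9\delta_0\le2/j$.

Let $D_j=w_\alpha(z)(V_{2j}-V_j)(\beta)$. By (6) and (2),

$$\mathbf E|D_j|^2\le2\Big(\frac1j+\frac2j\Big)\mathbf E|w_\alpha|^2\le\frac6j.$$

The conditional law of $V_j$ given $z$ is the same wherever it is used. The expectations therefore telescope:

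$$\sum_j\mathbf ED_j=\mathbf E\big[w_\alpha(z)V_{2m/b}(\beta)\big]=\mathbf E\big[w_\alpha(z)t_{zy}(\beta)\big]=t_y(\alpha).$$

Now $X_\alpha$ is a sum of at most $L$ independent averages. The average indexed by $j$ uses $6Lm/j$ independent copies of $D_j$, so its variance is at most $1/(Lm)$. This proves (a).

*Part (b).* Put $\theta=j^{-1/2}$. By (a) and Chebyshev's inequality, the real part of one estimate is wrong by more than $\theta/(4\sqrt2)$ with probability at most $1/4$. The same holds for the imaginary part. By Hoeffding's inequality, each median exceeds this error with probability at most $e^{-4L}$.

By (5), $|\Lambda|\le32L^3Mn$, and the choice of $L$ gives $2|\Lambda|e^{-4L}\le\delta_0/2$. Outside an event of this probability, every complex estimate is within $\theta/4$ of the truth.

In that case a discarded entry has $|t_y(\alpha)|\le\theta$, and its error equals $|t_y(\alpha)|$. A retained entry has $|t_y(\alpha)|>\theta/2$ and error at most $\theta/4$. Since $\|t_y\|_2\le1$, fewer than $4j$ entries are retained, and each has modulus at most $5/4$. The last step of SELECT thus leaves the vector unchanged, and (b) follows.

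*Part (c).* Call $\alpha$ *heavy* if $|t_y(\alpha)|^2>1/m$. There are at most $m$ heavy indices. Fix one of them and a level $l\ge1$. Put $\beta=\alpha_{\le l}$ and $Z=|t_{zy}(\beta)|^2$. Then $0\le Z\le1$, and Cauchy–Schwarz in (2) gives $\mathbf EZ>1/m$. On the other hand,

$$\mathbf EZ\le\frac1{2m}+\sum_{j=2,4,\dots,2m}\frac2j\,\Pr(Z>1/j).$$

Hence some $j$ in this range satisfies $\Pr(Z>1/j)\ge j/(4Lm)$.

Condition on $\mathcal L_{l-1}$, and suppose that it contains $\alpha_{\le l-1}$. Then $\beta\in\mathcal L_{l-1}\times[n]$. Consider a trial with this value of $j$. If $Z>1/j$, then $v(\beta)\ne0$ with probability at least $1/2$, by (b) or by (c) at lower rank. The trials are independent, so

$$\Pr(\beta\notin\mathcal L_l\mid\mathcal L_{l-1})\le\Big(1-\frac{j}{8Lm}\Big)^{8L^2m/j}\le e^{-L}.$$

Take a union bound over the heavy indices and over the first level at which a prefix is lost. The list $\mathcal L_k$ contains every heavy index except with probability $Nme^{-L}\le\delta_0/2$.

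Outside $\mathcal L_k$ the output is zero, which meets the required bound at every index that is not heavy. On $\mathcal L_k$ we apply (b). $\square$

**Proof of Theorem 2.1.** Lemma B.2(c) with the empty suffix gives (3). The output has at most $4M\le8m$ nonzero entries.

**Computation complexity analysis.** Store sets of indices in search trees, at cost $O(NL)$ per operation. Drawing an extension or computing one weight costs $O(N)$. Let $\Gamma=CN^2L^7$ for a large absolute constant $C$. We show by induction that calls of rank at most $d$ have worst-case costs

$$\begin{aligned}\text{ESTIMATE}(y,\Lambda,m):&\quad\Gamma^{2d-1}\big(b|\Lambda|+b^2nm\big),\\ \text{FIND}(y,m):&\quad\Gamma^{2d}\,b^2nm.\end{aligned}\tag{7}$$

Consider ESTIMATE. If $m\le b$, its cost is $O(NL(b|\Lambda|+m))$, which covers $d=1$.

Suppose $m>b$. A group formed at level $l$ is a union of at most $n$ groups left unassigned at level $l+1$, where the groups at level $k$ are singletons. It therefore has at most $bn$ members. For the same reason, at most $bn$ indices receive level $0$. Each assigned group has more than $b$ members, so

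$$\sum_{l\ge1}|\Lambda_l|\le|\Lambda|/b.$$

The work outside recursive calls is as follows.

- Forming the groups costs $O(N^2L|\Lambda|)$.
- Level $0$ requires at most $bnm$ weight evaluations.
- For each $l$ and each $j<m/b$, there are $6Lm/j$ repetitions. Each has at most $12j$ nonzero differences and so updates at most $12jbn$ entries.
- For $j=m/b$, there are $6Lb$ repetitions per level. Over all levels they make at most $6Lb|\Lambda|$ updates.

The total is $O(N^2L^3)(b|\Lambda|+bnm)$.

The parameters of the calls to FIND sum to at most $18NL^2m$. These calls cost at most $18NL^2\,\Gamma^{2d-2}b^2nm$. The calls to ESTIMATE cost at most

$$6Lb\sum_l\Gamma^{2d-3}\big(b|\Lambda_l|+bnm\big)\le6NL\,\Gamma^{2d-3}\big(b|\Lambda|+b^2nm\big).$$

This proves the first line of (7).

Now consider FIND, and fix $l$ and $j$. If $j\le m/b$, the trials cost at most $8L^2\,\Gamma^{2d-2}b^2nm$. Otherwise $m/j<b$, and by (5) they cost

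$$\frac{8L^2m}{j}\cdot O(L)\,\Gamma^{2d-1}\big(32L^3bnm+128b^2nj\big)=O(L^6)\,\Gamma^{2d-1}b^2nm.$$

There are at most $NL$ pairs $(l,j)$. The last call to SELECT and the list operations fit within the resulting bound $O(NL^7)\,\Gamma^{2d-1}b^2nm$. This proves the second line of (7).

Finally, take $d=h$ and use $b\le512M^{1/h}$ and $L=O(\log(2Nnm/\delta))$. $\square$

### B.3. Analysis for Tucker-form tensors

We use the matrix Chernoff inequalities of Tropp (2012). Let $H$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $\rho$. Suppose the spectrum of $\mathbf EH$ lies in $[\mu_-,\mu_+]$. For $\tau\ge e\mu_+$,

$$\Pr(\|H\|\ge\tau)\le D(e\mu_+/\tau)^{\tau/\rho}.\tag{8}$$

For $0<\gamma<1$,

$$\Pr\big(\mathrm{spec}(H)\not\subseteq[(1-\gamma)\mu_-,(1+\gamma)\mu_+]\big)\le2De^{-\gamma^2\mu_-/(3\rho)}.\tag{9}$$

**Proof of Theorem 3.1.** Normalize so that $\|\mathcal G\|_F=1$. Store the nonzero entries in a trie on their reversed indices, with the sum of squared moduli at every node. This implements the envelope $p=|\mathcal G|^2$ at cost $O(K)$ per operation.

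Let $\ell_k(i)$ be the squared norm of row $i$ of $U_k$. Then $\ell_k(i)\le1$, $\sum_i\ell_k(i)\le r$ and $|\mathcal T_i|^2\le\prod_k\ell_k(i_k)$. We may discard rows with $\ell_k(i)\le1/m$, since the output zero satisfies (3) at all entries that use them.

Put $a=m^{1/h}$ and $\lambda=C\log_2(2Nnrm/\delta)$ for a large constant $C$. Let $q_0$ be the least power of two with $q_0\ge a\lambda$. Divide the remaining rows of each factor into blocks.

- Rows with $\ell_k(i)>1/q_0$ form the *main block*, which has weight $1$ and at most $2ra\lambda$ rows.
- For each power of two $q\in[q_0,m]$, hash the rows with $1/(2q)<\ell_k(i)\le1/q$ independently and uniformly into $q$ *light blocks*. Each has weight $\lambda/q\le1/a$.

The Gram matrix of a light block is a sum of independent terms of norm at most $1/q$, and its mean has norm at most $1/q$. The expected number of rows in the block is at most $2r$. Apply (8) and its scalar case to each of the at most $2Nm$ light blocks. With probability at least $1-\delta/2$, every light block has squared spectral norm at most its weight and has at most $r\lambda$ rows. We abort if a block has too many rows.

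A choice of one block in each mode defines a subtensor. Let $\omega$ be the product of the chosen weights. If $\omega\le1/m$, the output zero satisfies (3) on this subtensor. Otherwise divide each block by the square root of its weight, pad it with zero rows to length $\lceil2ra\lambda\rceil$, and apply Theorem 2.1 with parameter $\lceil m\omega\rceil\le2m\omega$. Multiplying the result by $\sqrt\omega$ gives (3) on this subtensor.

A choice with $\omega>1/m$ contains fewer than $h$ light blocks. The weights of the light blocks in one mode sum to at most $\lambda^2$. Hence

$$W:=\sum_{\text{choices with }\omega>1/m}\omega\le\sum_{u<h}(N\lambda^2)^u=K^{O(h)}.$$

There are at most $mW$ such choices. They can be listed by depth-first search with the blocks sorted by weight. Give each call failure probability $\delta/(2m\max\{W,1\})$. Since $h\le\log_2m$, the logarithmic factor in each call remains $K^{O(1)}$. The total cost of the calls is at most

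$$\sum_{\omega>1/m}ra\lambda\,(2m\omega)\,m^{2/h}K^{O(h)}=r\,m^{1+3/h}K^{O(h)}.$$

The value of $M$ in each call is at most $4m\omega$. By Lemma B.2(c), every returned index then has $|\mathcal T_i|>1/(4\sqrt m)$. Since $\|\mathcal T\|_F\le1$, there are at most $16m$ such indices. $\square$

### B.4. Analysis for product bases

**Proof of Theorem 3.2.** Draw extensions from $\mu_{l+1}\times\dots\times\mu_k$, and define

$$t_y(\alpha)=\frac1B\int f(x_{\le k},y)\prod_{u\le k}\overline{\phi_{u,\alpha_u}(x_u)}\;d\mu_1\cdots d\mu_k,\qquad w_\alpha(z)=\prod_{u=l+1}^k\overline{\phi_{u,\alpha_u}(x_u)}.$$

The three statements in (2) follow from Bessel's inequality, Fubini's theorem and the normalization of the $\phi_{k,j}$. Appendix B.2 uses nothing else about $t$ and $w$. Thus (3) holds for the coefficient tensor $\mathcal T_i=\langle f,\phi_i\rangle$.

Put $\tilde f=\sum_i\hat{\mathcal T}_i\phi_i$. Add the squared distance from $f$ to the span of all $\phi_i$ to both sides of (4). The result is the stated bound. $\square$

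### B.5. Analysis of Kronecker regression

**Proof of Theorem 3.3.** For a node $v$ at depth $k$, let $a_v\in\mathbb R^{r_1\cdots r_k}$ be the Kronecker product of the normalized rows selected along its path. It is a unit vector. Put

$$H_k=\frac1J\sum_{\mathrm{depth}(v)=k}a_va_v^T.$$

Then $H_0=1$ and $H_N=(SU)^TSU$. Given the earlier labels, $H_k$ is a sum of independent terms of norm $1/J$, with mean $H_{k-1}\otimes I$. Apply (9) at each depth with $\gamma=1/(2N)$. Since $(1-\gamma)^N\ge1/2$ and $(1+\gamma)^N\le2$, the spectrum of $H_N$ lies in $[1/2,2]$ except with probability $2NRe^{-J/(24N^2)}\le1/20$.

Let $g^*=U^T\xi$, and let $\zeta=\xi-Ug^*$ be the optimal residual. Define

$$Y_k=\frac1J\sum_{\mathrm{depth}(v)=k}\ell_v^{-1/2}\,a_v\otimes\big[(U_{k+1}\otimes\dots\otimes U_N)^T\zeta_{(i_v,\cdot)}\big].$$

Averaging over the labels at depth $k$ shows that $(Y_k)$ is a martingale. It starts at $Y_0=U^T\zeta=0$ and ends at $Y_N=(SU)^TS\zeta$.

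There are $Jr_1\cdots r_k$ nodes at depth $k$, and their terms are conditionally independent. Each node has label sequence $i$ with probability $\prod_{u\le k}\ell_u(i_u)/r_u$. Bounding variances by second moments gives

$$\mathbf E\|Y_k-Y_{k-1}\|^2\le\frac1J\sum_i\|\zeta_{(i,\cdot)}\|^2=\frac{\|\zeta\|^2}J.$$

Thus $\mathbf E\|Y_N\|^2\le N\|\zeta\|^2/J$. By Markov's inequality, $\|Y_N\|^2\le\varepsilon\|\zeta\|^2/16$ except with probability $1/20$. On both good events, the solution $\hat g$ of the sampled problem satisfies

$$\|\hat g-g^*\|=\|H_N^{-1}Y_N\|\le\tfrac12\sqrt\varepsilon\,\|\zeta\|.$$

The initial vector is within $(\prod_kn_k^2)\|\zeta\|$ of $g^*$. Each iteration multiplies the distance to $\hat g$ by at most $\|I-H_N/2\|\le3/4$. After the stated number of steps, $\|g-g^*\|\le\sqrt\varepsilon\,\|\zeta\|$. Hence $\|Ug-\xi\|^2\le(1+\varepsilon)\|\zeta\|^2$.

**Computation complexity analysis.** To apply $SU$, place $g$ at each root. A node at depth $k$ contracts its parent's array with its own normalized row, using $O(r_k\cdots r_N)$ operations. Depth $k$ therefore costs $O(JRr_k)$ in total. Running the computation in reverse applies $(SU)^T$ at the same cost. The factorizations and row selections cost $O(\sum_kn_kr_k^2)$. The two Kronecker solves cost $O(R\sum_kr_k)$. $\square$

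### B.6. Lower bounds

**Proof of Proposition 4.1.**

1. We may assume $m\ge100$. Take $\mathcal G=2^{-N/2}f$ and $B=1$, where $f$ has independent $\pm1$ entries whose common mean is either $0$ or $5/\sqrt m$. The entry $\mathcal T_0$ is the average of $f$. By Chebyshev's inequality, it lies within $1/\sqrt m$ of the mean with probability at least $0.99$. Thus (3) distinguishes the two cases with constant advantage. Each query contributes $O(1/m)$ to the relative entropy of the transcripts, so Pinsker's inequality forces $\Omega(m)$ queries.

2. Take identity gates and a core with a single entry equal to one, at a uniformly random position. The algorithm must locate that entry, which needs $\Omega(2^N)$ queries.

3. Let $f,g:\{0,1\}^N\to\{\pm1\}$. Let $F$ be the unitary Walsh–Hadamard matrix and $D_g$ the diagonal matrix of $g$. Both $F$ and $D_gF$ are butterflies, since the last gate may depend on $i_{<N}$. The entry of $FD_gF(2^{-N/2}f)$ at index zero is
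$$\Phi=2^{-3N/2}\sum_{x,i}f(x)(-1)^{x\cdot i}g(i).$$
Aaronson & Ambainis (2015) prove that distinguishing $|\Phi|\le1/100$ from $\Phi\ge3/5$ with bounded error requires $\Omega(2^{N/2}/N)$ classical queries to $f$ and $g$. The bound (3) with $B=1$ and $m=16$ distinguishes these cases. $\square$
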